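# Capacity gain from out-of-band light in a nonlinear optical fiber channel at large signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-sampled nonlinear Schrödinger channel with distributed Gaussian noise, whose bandwidth is a fixed multiple of the input bandwidth. The nonlinearity parameter $g=\gamma LP$ is fixed and $\mathrm{SNR}\to\infty$. For a receiver that projects the output onto the input band, we prove that the capacity per symbol is at most $\log\mathrm{SNR}+o(1)$. This holds for any nonlinearity and dispersion, uniformly in the block length. For a receiver that keeps all the samples, and at zero dispersion, we prove that weak Kerr nonlinearity raises the long-block capacity above that of the linear fiber. If the input occupies several separated bands, the gain is at least a constant times $g^2$. For sinc pulses, a non-Gaussian input gains at least $g^4/90-O(g^5)$ nats per symbol. At zero dispersion, the supremum of the gain over spectra, bandwidth ratios and $g$ is exactly one bit per symbol.

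## I. Introduction

A linear channel with additive white Gaussian noise has the capacity [1]
$$C=\log(1+\mathrm{SNR})\tag{1}$$
per complex symbol. In an optical fiber the Kerr nonlinearity mixes the signal with the noise and moves part of the signal out of its band. The comparison with Eq. (1) therefore depends on what the receiver does with the broadened signal.

Reznichenko, Chernykh, Sedov and Terekhov [2] studied a pulse train in wideband noise, with a receiver that projects the output onto the transmitted pulses. At large SNR they found a negative correction of order $g^2$, where $g=\gamma LP$. For sinc pulses at zero dispersion it is about $-1.26g^2$. Because of the projection, it does not depend on the detector bandwidth. They also found that the optimal input improves on the Gaussian one only in order $g^4$.

Here we ask whether this loss comes from the fiber or from the projection. Let $C_n^{\rm pr}$ and $C_n^{\rm all}$ be the capacities per symbol for blocks of $n$ symbols, with and without the projection, in the sampled model of Section II. For any fixed nonlinearity, dispersion and bandwidth ratio we prove that
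$$\sup_n C_n^{\rm pr}\le\log\mathrm{SNR}+O(\mathrm{SNR}^{-1/16}).\tag{2}$$

Without the projection this bound fails. Define the gain
$$\Delta=\liminf_{\mathrm{SNR}\to\infty}\ \liminf_{n\to\infty}\big(C_n^{\rm all}-\log\mathrm{SNR}\big).$$
At zero dispersion and small $g$ we prove that
$$\Delta\ge\left(\tfrac23-r\right)g^2-O(g^4),\tag{3}$$
where $r$ is the fraction of four-wave mixing products that fall inside the input spectrum. One has $r<2/3$ unless the spectrum is a single band. For a single band, that is, for sinc pulses, the coefficient vanishes and we prove that
$$\Delta\ge\frac{g^4}{90}-O(g^5).\tag{4}$$
The fourth-order advantage of a non-Gaussian input, of the kind found in Ref. [2], decides the sign in Eq. (4). Finally, at zero dispersion and any fixed $g$,
$$\sup_n C_n^{\rm all}\le\log\mathrm{SNR}+\log2+o(1),\qquad\text{and}\qquad\sup\Delta=\log2,\tag{5}$$
where the last supremum is over spectra, bandwidth ratios and $g$.

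The closest upper bound is due to Kramer, Yousefi and Kschischang [3, 4]. It counts all the propagating modes. When the noise band is $\rho$ times wider than the input band, it gives $\rho\log(1+\mathrm{SNR}/\rho)$ per symbol. Eq. (2) reduces the factor before the logarithm from $\rho$ to one, with the additive constant of the linear channel. Eqs. (3) and (4) are consistent with Refs. [3, 4]. They show that the number of modes there cannot be replaced by the number of input symbols.

According to Ref. [3], rates above Eq. (1) per input bandwidth were suggested in an early version of Ref. [5]. The later version argues that the correction is negative at small dispersion, as it is in the per-sample model [6]. Kramer [7] gave two examples in which a dispersion-free fiber exceeds Eq. (1). One has no amplifier noise, the other exploits noise-free frequencies, and neither has a band-limited input. In our model the input is band-limited and every observed mode is noisy. Related benefits are known for multi-sample receivers in phase noise [8] and for two-output detection in parametric preamplifiers [9].

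Section II describes the model. Sections III and IV give the noise statistics and the bounds on the mutual information. Section V evaluates the gain, and Section VI constructs the input needed for Eq. (4). The longer estimates are proved in Appendices A and B, and the expansion coefficients are calculated in Appendix C.

## II. Model of the channel

### A. The input signal

We measure time in units of the symbol spacing $T_0=2\pi/W$, frequency in units of $W$, distance in units of the fiber length $L$, and power in units of the average input power $P$.

The input spectrum $E$ is a finite union of intervals of total length one. For $n=2M+1$, let $E_n$ be a set of $n$ integers that differs from $\mathbb Z\cap nE$ in a bounded number of elements near the band edges. The input has period $n$:
$$X(t)=n^{-1/2}\sum_{k\in E_n}c_ke^{2\pi ikt/n},\qquad\sum_k\langle|c_k|^2\rangle\le n .$$
These signals form a space $V$ of complex dimension $n$. Put
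$$s(t)=n^{-1}\sum_{k\in E_n}e^{2\pi ikt/n}.$$
The sinc case is $E=[-\frac12,\frac12]$ and $E_n=\{-M,\dots,M\}$. Then $V$ consists of the trains $\sum_kC_ks(t-k)$ of periodized sinc pulses.

We write $G$ for the input with independent standard complex Gaussian $c_k$. Its correlator is $\langle G(t)\bar G(t')\rangle=s(t-t')$.

### B. The signal propagation

The noise has power $Q$ per unit length and unit frequency. Its bandwidth is $\tilde W=\rho W$, where $\rho$ is an integer and $E\subset[-\rho/8,\rho/8]$. We sample one period at $N=\rho n$ points with spacing $1/\rho$, and write $\int dt$ for $\rho^{-1}\sum_t$. The samples obey
$$d\psi=\big(i\Omega\psi+ig|\psi|^2\psi\big)dz+\sqrt\nu\,dB,\qquad\psi(0)=X,\qquad0\le z\le1.\tag{6}$$
The nonlinearity acts on each sample separately, and the $B_t$ are independent complex Brownian motions with $\langle|B_t(z)|^2\rangle=z$. The noise parameters are
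$$\nu=\rho/\mathrm{SNR},\qquad\mathrm{SNR}=PT_0/(QL).$$

The dispersion matrix $\Omega$ is the Hermitian circulant with eigenvalues $\beta L\omega^2$ at the physical grid frequencies $|\omega|\le\tilde W/2$. Its norm is bounded uniformly in $N$. Two summations by parts give $|\Omega_{tt'}|\le c/d(t,t')^2$ for $t\ne t'$, where $d$ is the cyclic distance in grid steps.

Eq. (6) is the model of Ref. [3] with continuous distance. At $\beta=0$ it gives the exact law of the samples in the continuous-time model of Ref. [2], because that equation is then local in $t$ and the noise samples are independent.

### C. The two receivers

Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto $V$, so that $\Pi_{tt'}=s(t-t')/\rho$. We define
$$C_n^{\rm pr}=\frac1n\sup I\big(X;\Pi\psi(1)\big),\qquad C_n^{\rm all}=\frac1n\sup I\big(X;\psi(1)\big),$$
with the suprema over all inputs obeying the power constraint. At $g=0$ both equal Eq. (1).

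We identify $\mathbb C^N$ with $\mathbb R^{2N}$. Scalar products, determinants and the trace $\operatorname{tr}$ are real. A random vector has *reduced covariance* $\Gamma$ if its real covariance is $\nu\Gamma/2$. Logarithms are natural, and the constants $c$ never depend on $n$ or $\nu$.

Let $D$ be symmetric and block diagonal, with a $2\times2$ block $D_t$ at each sample. For convex $\varphi$, Jensen's inequality applied to the eigenvectors of $\Pi D\Pi$ in $V$ gives
$$\operatorname{tr}_V\varphi(\Pi D\Pi)\le\sum_t\Pi_{tt}\operatorname{tr}\varphi(D_t).\tag{7}$$

## III. Conditional statistics of the output

### A. Zero dispersion

For $\beta=0$ the samples propagate independently. For the input value $x$ the solution is [10]
$$\psi(z)=(x+b(z))\exp\Big(ig\int_0^z|x+b|^2dz'\Big),$$
where $b$ is a complex Brownian motion with $\langle|b(z)|^2\rangle=\nu z$. We apply the invertible, area-preserving map
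$$Z=\psi(1)e^{-ig|\psi(1)|^2}=x+\xi .$$
Expanding the exponential gives $\xi=\xi^0+\xi^1$, where
$$\xi^0=b(1)-2igx\operatorname{Re}\Big(\bar x\int_0^1z\,db\Big).$$
For $\nu\le1$ and every $p$, the bounds $|e^{i\theta}-1-i\theta|\le\theta^2/2$ and $|e^{i\theta}-1|\le|\theta|$ give
$$\langle|\xi^1|^p\rangle^{1/p}\le c_p\nu(1+|x|^3),\qquad\langle|\xi|^2\rangle\le c\nu(1+|x|^4).\tag{8}$$

The variable $\xi^0$ is Gaussian. In the radial and tangential directions its reduced covariance is, as in Ref. [6],
$$\Sigma(x)=\begin{pmatrix}1&-\mu\\-\mu&1+4\mu^2/3\end{pmatrix},\qquad\mu=g|x|^2 .$$
In fixed coordinates $\Sigma$ is a polynomial in $x,\bar x$. Its inverse acts as $F(x)\delta=\alpha\delta+\kappa\bar\delta$, with
$$\alpha=\frac{1+\frac23g^2|x|^4}{1+\frac13g^2|x|^4},\qquad\kappa=\frac{\big(ig+\frac23g^2|x|^2\big)x^2}{1+\frac13g^2|x|^4}.\tag{9}$$

Although $\det F\le1$, the mean eigenvalue $\alpha$ lies between 1 and 2. This is the source of the gain: the nonlinear phase records the intensity before all the noise has been added.

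### B. Arbitrary dispersion

For any $N$, any complex orthogonal projection $\Pi$ of rank $n$, any $x\in\mathbb C^N$ and small $\nu$, we have
$$h\big(\Pi\psi(1)\,\big|\,X=x\big)\ge n\log(\pi e\nu)-c\,\nu^{1/16}\big(N+|x|^2\big).\tag{10}$$
The constant depends only on $g$ and $\beta L\tilde W^2$. The proof is in Appendix A. The error is linear in the input energy, so no peak constraint is needed.

## IV. Mutual information

### A. The projecting receiver

The noiseless flow conserves energy, so $\langle|\Pi\psi(1)|^2\rangle\le N(1+\nu)$. The output entropy is therefore at most $n\log[\pi e\rho(1+\nu)]$. Subtracting the average of Eq. (10), we obtain
$$C_n^{\rm pr}\le\log(\mathrm{SNR}+\rho)+2c\rho\,\nu^{1/16}.$$
This proves Eq. (2). The argument does not require $X\in V$, and it applies to any $n$ orthonormal receiver pulses.

### B. The receiver that keeps all samples

From here to the Conclusion we set $\beta=0$. Write $F_X$ for the block diagonal matrix with blocks $F(X(t))$, and put
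$$\mathcal J(X)=\tfrac12\log\det\nolimits_V(\Pi F_X\Pi).$$

Call a family of inputs *regular* if its laws are invariant under grid shifts, $\langle|X(t)|^2\rangle=1$, and every moment of $X(t)$ is bounded uniformly in $n$. For such inputs
$$\frac1nI\big(X;\psi(1)\big)\ge\log\mathrm{SNR}+\frac{\langle\mathcal J(X)\rangle+h(X)-h(G)}{n}-\frac{c}{\sqrt{\mathrm{SNR}}}.\tag{11}$$
In fixed dimension, formulas with such a Fisher determinant are classical [11]. Appendix B.1 proves Eq. (11) uniformly in $n$. Appendix B.2 proves the upper bound in Eq. (5) for all inputs.

To expand $\mathcal J$ in $g$, let $a_j$ and $k_j$ be the operators $\delta\mapsto\Pi(\alpha_j\delta)$ and $\delta\mapsto\Pi(\kappa_j\bar\delta)$ on $V$. Here $\alpha_j$ and $\kappa_j$ are the Taylor coefficients of Eq. (9):
$$\alpha_2=\tfrac13|X|^4,\quad\alpha_4=-\tfrac19|X|^8,\quad\kappa_1=iX^2,\quad\kappa_2=\tfrac23|X|^2X^2,\quad\kappa_3=-\tfrac i3|X|^4X^2 .$$
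Antilinear operators have zero real trace. With $\operatorname{Tr}$ denoting the complex trace on $V$, the expansion of the logarithm gives
$$\langle\mathcal J\rangle=g^2\langle\mathcal J_2\rangle+g^3\langle\mathcal J_3\rangle+g^4\langle\mathcal J_4\rangle+O(g^5)\,n,\tag{12}$$
where
$$\mathcal J_2=\operatorname{Tr}\big(a_2-\tfrac12k_1^2\big),\qquad\mathcal J_3=-\operatorname{Re}\operatorname{Tr}k_1k_2,$$
$$\mathcal J_4=\operatorname{Re}\operatorname{Tr}\big(a_4-\tfrac12a_2^2-\tfrac12k_2^2-k_1k_3+a_2k_1^2-\tfrac14k_1^4\big).$$
Appendix C.1 shows that each $\langle\mathcal J_j\rangle$ is $O(n)$. It also shows that the constant in the remainder depends only on the moments of $X(t)$.

## V. Gain over the linear channel

### A. Several bands

The second-order term is
$$\mathcal J_2=\frac13\int|X|^4dt-\frac12\iint\bar s(t-t')^2X(t)^2\bar X(t')^2\,dt\,dt'.\tag{13}$$
For $X=G$, Wick's theorem gives $\langle\mathcal J_2\rangle/n=\frac23-\int|s|^4dt$. It also gives $\langle\operatorname{Tr}k_1k_2\rangle=4in\int|s|^4dt$, so $\langle\mathcal J_3\rangle=0$. As $n\to\infty$,
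$$\int|s|^4dt\to r=\operatorname{vol}\{(\omega_1,\omega_2,\omega_3)\in E^3:\ \omega_1+\omega_2-\omega_3\in E\}.$$
Eqs. (11) and (12) now give Eq. (3).

The bound $r\le2/3$ is a classical rearrangement inequality, and it has a short proof. In a solution of $\omega_1+\omega_2=\omega_3+\omega_4$ one pair encloses the other. Hence
$$r=4\operatorname{vol}\{a<x<d\ \text{in }E:\ a+d-x\in E\}\le\frac4{3!}=\frac23 ,$$
with equality for an interval. If $E$ has a gap, take $a<x$ close together on its left. Take $d$ on its right, at a distance less than $x-a$ from the gap. Then $a+d-x$ falls in the gap. Such triples have positive volume, so $r<2/3$.

For example, take $m$ bands of width $1/m$ starting at $4,4^2,\dots,4^m$. Only quadruples whose two pairs occupy the same two bands contribute, so
$$r=\frac{2(2m-1)}{3m^2}.\tag{14}$$
Two bands give $\Delta\ge g^2/6-O(g^4)$.

### B. The sinc envelope

For a single band, Appendix C.2 gives the following limits as $n\to\infty$:
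$$\frac{\langle\mathcal J_2(G)\rangle}n\to0,\qquad\frac{\langle\mathcal J_4(G)\rangle}n\to-\frac2{135},\qquad\frac{\operatorname{Var}\mathcal J_2(G)}n\to\frac7{135}.\tag{15}$$
With the Gaussian input, the bound (11) thus lies slightly below the linear capacity. Section VI shows that shaping the input adds $\frac12g^4\operatorname{Var}\mathcal J_2$ per block, which reverses the sign.

### C. The one-bit limit

Let $g$ be arbitrary and $X=G$. Put $\alpha_*=\langle\alpha\rangle$ and $T=\Pi F_G\Pi/\alpha_*$. The inequality $\log\lambda\ge(\lambda-1)/\lambda$ gives
$$\mathcal J(G)\ge n\log\alpha_*-\tfrac12\|T-1\|_{\rm HS}\,\|T^{-1}\|_{\rm HS}.$$
By Eq. (7) with $\varphi(\lambda)=\lambda^{-2}$, we have $\langle\|T^{-1}\|_{\rm HS}^2\rangle\le c(g)\,n$.

The functions $\alpha-\alpha_*$ and $\kappa$ are bounded, are even in $G(t)$, and have zero mean. Their Hermite expansions therefore start at degree two, and their correlators at $t,t'$ are at most $c|s(t-t')|^2$ in absolute value. The two projections in the Hilbert–Schmidt norm supply another factor $|s|^2$, so
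$$\langle\|T-1\|_{\rm HS}^2\rangle\le cn\int|s|^4dt .$$

Eq. (11) and the Cauchy–Schwarz inequality now yield
$$\Delta\ge\log\alpha_*(g)-c(g)\sqrt r,$$
with $c(g)$ independent of $E$ and $\rho$. Let $m\to\infty$ in Eq. (14), and then let $g\to\infty$, so that $\alpha_*\to2$. Together with Appendix B.2, this proves Eq. (5).

## VI. Construction of the input signal

We want to tilt the Gaussian density approximately by the factor $1+g^2\mathcal J_2$, in analogy with Ref. [2]. For long blocks this polynomial is not a small perturbation of 1. We therefore use the first-order form of Föllmer's drift [12].

Let $\mathbf b(\tau)$, $0\le\tau\le1$, be a standard Brownian motion in $\mathbb C^n$, and let $\mathbf c=\mathbf b(1)$ be the coefficient vector of $G$. Put
$$\mathbf u(\tau)=\Big\langle\frac{\partial\mathcal J_2}{\partial\bar{\mathbf c}}\,\Big|\,\mathbf b(\tau)\Big\rangle,\qquad X=\lambda\,(G+g^2U).$$
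Here $U\in V$ has the coefficients $\int_0^1\mathbf u\,d\tau$, and $\lambda>0$ normalizes the power to one.

Itô's formula gives $\mathcal J_2-\langle\mathcal J_2\rangle=2\int\mathbf u\cdot d\mathbf b$. With $S=\operatorname{Var}\mathcal J_2(G)$, it follows that
$$\int_0^1\langle|\mathbf u|^2\rangle d\tau=\frac S2,\qquad\Big\langle\frac{d}{dy}\mathcal J_2(G+yU)\Big|_{y=0}\Big\rangle=2\int_0^1\langle|\mathbf u|^2\rangle d\tau=S.\tag{16}$$

*Regularity.* The construction is shift invariant, so $\langle|U(t)|^2\rangle\le S/(2n)$, which is bounded by Eq. (15). Since $U(t)$ is a Gaussian polynomial of degree at most three, all its moments are bounded [13]. Thus $X$ is regular, uniformly for small $g$, and $\lambda=1+O(g^2)$.

*Entropy.* In our normalization, an adapted drift changes the law of Brownian motion by a relative entropy at most its mean squared $L^2$ norm [12]. The relative entropy of $G+g^2U$ with respect to $G$ is therefore at most $g^4S/2$. Hence
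$$h(X)-h(G)\ge n\big(\lambda^{-2}-1-\log\lambda^{-2}\big)-\frac{g^4S}2\ge-\frac{g^4S}2 .$$

*The determinant.* Eq. (16) and the trace estimate (C1) give
$$\langle\mathcal J_2(X)\rangle=\lambda^4\big[\langle\mathcal J_2(G)\rangle+g^2S+O(g^4)n\big],$$
$$\langle\mathcal J_j(X)\rangle=\langle\mathcal J_j(G)\rangle+O(g^2)n,\qquad j=3,4.$$

We substitute these relations into Eqs. (11) and (12), and use Eq. (15) and $\langle\mathcal J_3(G)\rangle=0$. The result is
$$\Delta\ge\Big(\frac7{135}-\frac7{270}-\frac2{135}\Big)g^4-O(g^5)=\frac{g^4}{90}-O(g^5).$$
This proves Eq. (4).

## VII. Conclusion

At fixed nonlinearity and large SNR, a receiver that keeps only the input band cannot exceed the linear capacity by more than $o(1)$, whatever the dispersion and block length. At zero dispersion, a receiver that also keeps the out-of-band light does exceed it. This holds for long blocks, for every input spectrum considered here, and for all sufficiently small $g>0$. The supremum of the zero-dispersion gain is one bit per symbol.

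Eqs. (3) and (4) are lower bounds, and we have not shown that their coefficients are optimal. We have not determined the gain at nonzero dispersion.

## Appendix A: Details of the conditional entropy bound

### 1. Comparison with a Gaussian law

Let a pair $(y,v)$ have two laws $\mathsf P$ and $\mathsf Q$, with finite relative entropy $\mathcal D=D(\mathsf P\|\mathsf Q)$. Suppose that under $\mathsf Q$, given $v$, the vector $y\in\mathbb C^n$ is Gaussian with reduced covariance $\Gamma(v)$. Suppose also that the negative part of $\log\det\Gamma$ is $\mathsf P$-integrable. Then for $0<\varepsilon\le1$,
$$h_{\mathsf P}(y|v)\ge n\log(\pi e\nu)+\tfrac12\langle\log\det\Gamma\rangle_{\mathsf P}-\varepsilon n-2\mathcal D/\varepsilon.\tag{A1}$$

To see this, let $q$ be the Gaussian conditional density. The chain rule gives $h_{\mathsf P}(y|v)\ge\langle-\log q\rangle_{\mathsf P}-\mathcal D$. We have
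$$-\log q=n\log(\pi\nu)+\tfrac12\log\det\Gamma+\Theta,$$
where the quadratic form $\Theta$ satisfies $\langle e^{-\varepsilon\Theta}\rangle_{\mathsf Q}=(1+\varepsilon)^{-n}$. The variational inequality for relative entropy gives $\varepsilon\langle\Theta\rangle_{\mathsf P}\ge n\log(1+\varepsilon)-\mathcal D$, and Eq. (A1) follows.

### 2. An auxiliary observation

Fix $X=x$ and a number $A$ with $1\le A\le1/\nu$. With an independent Brownian motion $B'$, define
$$dw=i\Omega w\,dz+\sqrt{A\nu}\,dB',\qquad w(0)=0,\qquad v=\psi+w .$$
The samples $w_t(z)$ are Gaussian with variance $A\nu z$, and they are independent of $\psi$. Conditioning on the whole path $v$ gives
$$h(\Pi\psi(1))\ge h(\Pi w(1)\,|\,v).$$

We linearize the nonlinear term about $v$:
$$ig|\psi|^2\psi=ig|v|^2v-Kw+R,$$
$$Kw=ig(2|v|^2w+v^2\bar w),\qquad R=ig(2\psi|w|^2+\bar\psi w^2+2|w|^2w).$$
Let $\mathsf P$ be the true law, and let $\mathsf Q$ be the law with $R$ removed from the drift of $\psi$. The modified equation does not explode, because $R$ is affine in $\psi$ and the remaining drift conserves $|\psi|^2$. Girsanov's theorem gives
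$$\mathcal D\le\frac1\nu\int_0^1\langle|R|^2\rangle_{\mathsf P}\,dz\le cA^2\nu\,(N+|x|^2).\tag{A2}$$

Under $\mathsf Q$ the drifts of $w$ and $v$ are affine in $w$, with coefficients depending on $v$. By the conditionally Gaussian filtering theorem [14], $w(z)$ is Gaussian given the past of $v$. Its reduced covariance solves
$$\Gamma'=\mathcal L\Gamma+\Gamma\mathcal L^T+\theta-\Gamma O\Gamma,\qquad\Gamma(0)=0,\tag{A3}$$
where
$$\theta=\frac A{1+A},\qquad\mathcal L=i\Omega+\theta K,\qquad O=\frac{K^TK}{1+A}.$$
The theorem assumes bounded coefficients. We apply it with the coefficients cut off outside a ball in $v$, and then let the radius grow. This is legitimate because the exit event is determined by $v$.

### 3. The uncertainty relation

We use Robertson's determinant inequality [15]. Its compatibility with Riccati equations is familiar from quantum filtering [16]. Here we need a weighted version, with small weights at the power peaks.

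Let $m_t=\sup_z|v_t(z)|^2$. Let $\chi=\operatorname{diag}(\chi_t)>0$ be independent of $z$ and satisfy
$$\max_t\chi_t+\|[\Omega,\chi]\|+A^{-1}\max_t(3gm_t\chi_t)^2\le\theta.\tag{A4}$$
The argument is deterministic, so $\chi$ may depend on the whole path $v$.

Let $\sigma$ be the real matrix of multiplication by $i$. On the complexification of $\mathbb R^{2N}$, the matrix $H=\sqrt{-1}\,z\,\sigma\chi$ is Hermitian. Each block of $K$ is $\sigma$ times a symmetric matrix and has norm at most $3gm_t$. It follows that
$$KH+HK^T=0,\qquad\|\mathcal LH+H\mathcal L^T\|\le\|[\Omega,\chi]\|.$$
Eq. (A4) then gives
$$H'\le\mathcal LH+H\mathcal L^T+\theta-HOH .$$

Subtracting this from Eq. (A3), we get
$$(\Gamma-H)'\ge\mathcal M(\Gamma-H)+(\Gamma-H)\mathcal M^*,\qquad\mathcal M=\mathcal L-\tfrac12(\Gamma+H)O .$$
Variation of constants yields $\Gamma\ge H$, and complex conjugation yields $\Gamma\ge-H$.

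These inequalities survive compression to the range $V$ of $\Pi$, which is invariant under $\sigma$. Hence $\det_V(\Pi\Gamma(1)\Pi)\ge\det_V(\Pi\chi\Pi)$. Eq. (7), with $\Pi_{tt}\le1$ and $\chi_t\le1$, gives
$$\tfrac12\log\det\nolimits_V\big(\Pi\Gamma(1)\Pi\big)\ge\sum_t\log\chi_t.\tag{A5}$$

### 4. Choice of the weights

Put $\varepsilon=\nu^{1/16}$, $\ell=c_0\varepsilon^{-2}$, $\Lambda=\varepsilon^{-3}$ and $A=(1+9g^2)\varepsilon^{-7}$. Define
$$\chi_t=(1-3\varepsilon)\min\Big\{1,\ \min_{t'}\Big[\frac\Lambda{m_{t'}}+\frac{d(t,t')}\ell\Big]\Big\}.$$
Then $|\chi_t-\chi_{t'}|\le\min(1,d/\ell)\le\sqrt{d/\ell}$. For a suitable $c_0\ge1$, the Schur test gives $\|[\Omega,\chi]\|\le c\ell^{-1/2}\le\varepsilon$. Also $m_t\chi_t\le\Lambda$ and $\theta\ge1-\varepsilon$. Thus Eq. (A4) holds.

Only sites with $m_{t'}>\Lambda$ lower the minimum. Each of them contributes to $-\sum_t\log\chi_t$ at most
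$$\log\frac{m_{t'}}\Lambda+2\sum_{1\le d\le\ell}\log\frac\ell d\le\frac{2\ell m_{t'}}\Lambda .$$
Therefore $-\sum_t\log\chi_t\le c\varepsilon\big(N+\sum_tm_t\big)$.

It remains to bound the $m_t$. The nonlinearity drops out of the equation
$$d|\psi_t|^2=\big[2\operatorname{Re}\big(i\bar\psi_t(\Omega\psi)_t\big)+\nu\big]dz+2\sqrt\nu\operatorname{Re}(\bar\psi_t\,dB_t).$$
We take suprema in $z$, sum over $t$, and apply the Cauchy–Schwarz and Doob inequalities with $\langle|\psi(z)|^2\rangle=|x|^2+N\nu z$. The same estimate applies to $w$, so
$$\sum_t\langle m_t\rangle_{\mathsf P}\le c(N+|x|^2).$$
Finally, Eq. (A2) gives $\mathcal D\le c\varepsilon^2(N+|x|^2)$. Substituting these bounds and Eq. (A5) into Eq. (A1) proves Eq. (10).

## Appendix B: Details of the zero-dispersion information bounds

### 1. The lower bound

For any conditional density $q$ one has $I(X;Z)\ge h(X)+\langle\log q(X|Z)\rangle$. We take $q$ Gaussian on $V$, with inverse reduced covariance $\Pi F_Z\Pi$ and mean $(\Pi F_Z\Pi)^{-1}\Pi F_ZZ$. Let $P_Z$ be the orthogonal projection onto $F_Z^{1/2}V$, and define $P_X$ in the same way. Then
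$$I\ge h(X)-n\log(\pi\nu)+\langle\mathcal J(Z)\rangle-\nu^{-1}\big\langle|P_ZF_Z^{1/2}\xi|^2\big\rangle.\tag{B1}$$

Given $X$, the vector $\zeta=F_X^{1/2}\xi^0$ is Gaussian with reduced covariance 1. The vector $F_X^{1/2}(1-P_X)\zeta$ is orthogonal to $V$, so it is annihilated by $P_ZF_Z^{-1/2}$. Hence $|P_ZF_Z^{1/2}\xi|$ is at most the norm of
$$P_X\zeta+F_Z^{1/2}\xi^1+\big(F_Z^{1/2}F_X^{-1/2}-1\big)\zeta-\big(F_Z^{-1/2}F_X^{1/2}-1\big)(1-P_X)\zeta .$$

The first term has mean square $n\nu$. Since $\Sigma$ is a polynomial and $\Sigma\ge1/4$, the matrices $F^{\pm1/2}$ and their derivatives grow at most polynomially. Given $X$, the vector $(1-P_X)\zeta$ is Gaussian with reduced covariance at most 1. By Eq. (8) and Hölder's inequality, each sample of the other three terms has mean square $O(\nu^2)$. Thus
$$\nu^{-1}\big\langle|P_ZF_Z^{1/2}\xi|^2\big\rangle\le n(1+c\sqrt\nu).$$

Next, $2\mathcal J(Z)-2\mathcal J(X)$ is the logarithm of the determinant of $D=F_X^{-1/2}F_ZF_X^{-1/2}$ compressed to the range of $P_X$. By Jensen's inequality it is at least
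$$\operatorname{tr}(P_X\log D)\ge-2\sum_t\big(\|D_t-1\|+\|D_t^{-1}-1\|\big).$$
The mean of the right side is at least $-cN\sqrt\nu$. Since $h(G)=n\log(\pi e\rho)$ in the Euclidean metric of $\mathbb C^N$, Eq. (B1) gives Eq. (11).

### 2. The upper bound

We need two estimates for one sample. Eq. (10) with $N=n=1$ gives
$$h(Z|x)\ge\log(\pi e\nu)-c\nu^{1/16}(1+|x|^2).\tag{B2}$$
Uniformly for $x$ in a bounded set, we also have
$$h(Z|x)\ge\log(\pi e\nu)+\tfrac12\log\det\Sigma(x)-O(\sqrt\nu).\tag{B3}$$

To prove Eq. (B3), let $\mathsf Q$ be the law of Eq. (6) linearized about the noiseless solution. By the exact solution of Section III.A, the omitted drift has mean square $O(\nu^2)$, so $\mathcal D=O(\nu)$. The noiseless map preserves area, so the reduced covariance under $\mathsf Q$ has determinant $\det\Sigma(x)$. Now apply Eq. (A1) with $\varepsilon=\sqrt\nu$.

Let $X$ be any input obeying the power constraint, and fix numbers $A,R_0\ge1$. With independent standard complex Gaussian vectors $w',w''$ in $V$, put
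$$X'=X+\nu^{1/4}w',\qquad X''=X+\sqrt{A\nu}\,w''.$$
Bounding $I(X;X',X'')$ by the Gaussian capacity, we get
$$I(X;Z)\le n\log\Big(1+\frac\rho{A\nu}+\frac\rho{\sqrt\nu}\Big)+h(Z|X',X'')-\sum_th(Z_t|X_t).\tag{B4}$$

Define a block diagonal matrix $\Sigma'$ by
$$\Sigma'_t=\begin{cases}\Sigma(X'_t),&|X'_t|\le R_0,\\(1+|X'_t|^4)\cdot\mathbb 1,&|X'_t|>R_0.\end{cases}$$
We bound $h(Z|X',X'')$ by the cross entropy with the Gaussian law of mean $X''$ and reduced covariance $\Sigma'+A\Pi$. In both cases $\operatorname{tr}\Sigma_t'^{-1}\le4$. The arithmetic–geometric mean inequality therefore gives
$$\tfrac12\log\det(\Sigma'+A\Pi)\le\tfrac12\sum_t\log\det\Sigma'_t+n\log(1+2A).$$

Let $\eta_t$ and $S_t$ be the mean and the second moment matrix of $\xi_t$ given $X$. Given $X$ and $X'$, the second moment matrix of $Z-X''$ is at most
$$\operatorname{diag}(S_t)+\eta\eta^T+A\nu\Pi/2 .$$
Since $(\Sigma'+A\Pi)^{-1}\le\Sigma'^{-1}$, the conditional mean of the quadratic term in the cross entropy is at most $N+\sum_te_t$. Here
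$$e_t=\big\|\nu^{-1}\Sigma_t'^{-1/2}S_t\Sigma_t'^{-1/2}-\tfrac12\big\|_1+\nu^{-1}\eta_t\cdot\Sigma_t'^{-1}\eta_t ,$$
and $\|\cdot\|_1$ is the trace norm. Eq. (B4) becomes
$$\frac In\le\log\mathrm{SNR}+\log\Big(2+\frac1A\Big)+o(1)+\frac1n\sum_t\langle f_t\rangle,$$
where, with $x=X_t$ and $x'=X'_t$,
$$f_t=e_t+\log(\pi e\nu)+\tfrac12\log\det\Sigma'_t-h(Z_t|x).$$

There are three cases.

1. If $|x'|\le R_0$ and $|x-x'|\le\nu^{1/8}$, then $f_t\le o(1)$ uniformly, by Eqs. (8) and (B3).
2. If $|x'|\le R_0$ and $|x-x'|>\nu^{1/8}$, then $f_t\le c(R_0)(1+|x-x'|)^4$, by Eqs. (8) and (B2). This case contributes $o(1)$, since $x-x'$ is Gaussian with variance at most $\sqrt\nu$.
3. If $|x'|>R_0$, the same equations give $f_t\le c\big[(1+|x-x'|)^4+|x'|+\nu^{1/16}|x|^2\big]$, with $c$ independent of $R_0$. The mean fraction of such samples is at most $2/R_0^2$. By the Cauchy–Schwarz inequality and the power constraint, their total contribution is at most $N(c/R_0+o(1))$.

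All the errors are uniform in $n$ and in the input law. Letting $\nu\to0$, and then $A,R_0\to\infty$, proves the upper bound in Eq. (5).

## Appendix C: Calculation of the expansion coefficients

### 1. The remainder

Let $D^{(1)},\dots,D^{(p)}$ be symmetric block diagonal matrices with shift-invariant laws. Hölder's inequality for traces and Eq. (7) with $\varphi=|\lambda|^p$ give
$$\big\langle|\operatorname{tr}\Pi D^{(1)}\Pi\cdots D^{(p)}\Pi|\big\rangle\le2n\prod_{j=1}^p\big\langle\|D^{(j)}_0\|^p\big\rangle^{1/p}.\tag{C1}$$

Now take
$$\varphi(\lambda)=\sum_{j=1}^5\frac{(-1)^{j-1}}j(\lambda-1)^j-\log\lambda .$$
Then $\varphi'=(\lambda-1)^5/\lambda$ and $\varphi''=(\lambda-1)^4(4\lambda+1)/\lambda^2\ge0$. Also $0\le\varphi\le(\lambda-1)^6\max(1,1/\lambda)$.

By Eqs. (7) and (9), replacing the logarithm in $\langle\mathcal J\rangle$ by its Taylor polynomial of degree five costs $O(g^6)n$. For $g\le1$, the matrix $F(x)$ differs from its fourth-order Taylor polynomial in $g$ by at most $g^5$ times a polynomial in $|x|$. Eq. (C1) then gives Eq. (12).

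### 2. The Gaussian averages

For the sinc envelope $s$ is real and even. Let $\phi_p$ be the $p$-fold convolution of the indicator of $[-\frac12,\frac12]$. Wick's theorem produces the cyclic integrals
$$[p_1,\dots,p_m]=\lim_{n\to\infty}\frac1n\int s^{p_1}(t_1-t_2)\cdots s^{p_m}(t_m-t_1)\,dt_1\cdots dt_m=\int\phi_{p_1}\cdots\phi_{p_m}\,d\omega .$$
Only $p_j\le3$ is needed, so the condition $\rho\ge4$ excludes aliasing.

We have $\phi_2=(1-|\omega|)_+$. The function $\phi_3$ equals $\frac34-\omega^2$ for $|\omega|\le\frac12$, and $\frac12(\frac32-|\omega|)^2$ for $\frac12\le|\omega|\le\frac32$. Hence
$$[2,2]=[1,3,1]=\tfrac23,\qquad[3,3]=\tfrac{11}{20},\qquad[2,2,2]=\tfrac12,$$
$$[3,1,3]=[3,1,3,1]=\tfrac9{20},\qquad[2,2,2,2]=\tfrac25 .$$

The six terms of $\langle\mathcal J_4(G)\rangle/n$ have the following limits.

| Term | Wick contractions | Value |
|---|---|---|
| $a_4$ | $-\frac19\cdot24$ | $-8/3$ |
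| $-\frac12a_2^2$ | $-\frac1{18}(4+16[2,2]+4[3,3])$ | $-253/270$ |
| $-\frac12k_2^2$ | $-\frac29(18[2,2]+6[3,3])$ | $-17/5$ |
| $-k_1k_3$ | $\frac13\cdot24\,[2,2]$ | $16/3$ |
| $a_2k_1^2$ | $\frac13(4[1,3,1]+16[2,2,2]+4[3,1,3])$ | $187/45$ |
| $-\frac14k_1^4$ | $-\frac14(8[3,1,3,1]+16[2,2,2,2])$ | $-5/2$ |

Their sum is $-2/135$.

In Fourier variables Eq. (13) reads
$$\mathcal J_2=\frac1n\sum_{j_1+j_2=j_3+j_4}f\Big(\frac{j_1+j_2}n\Big)c_{j_1}c_{j_2}\bar c_{j_3}\bar c_{j_4},\qquad f=\frac13-\frac{\phi_2}2 .$$
Its Wick-ordered quartic and quadratic parts are orthogonal. The variance per symbol of the quartic part tends to
$$4\int f^2\phi_2^2\,d\omega=\frac4{135}.$$
The quadratic part is $\sum_jq_j(|c_j|^2-1)$. As $j/n\to\omega$,
$$q_j\to4\int_{-1/2}^{1/2}f(\omega+\omega')\,d\omega'=2\omega^2-\frac16 ,$$
so its variance per symbol tends to $\int_{-1/2}^{1/2}(2\omega^2-\frac16)^2d\omega=1/45$. The two variances sum to $7/135$, which completes the proof of Eq. (15).
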